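# The price of positive coefficients in multi-linear representations of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-linear representation (MLR) writes a distribution as a linear combination of conjunctions. Deciding whether such a combination is nonnegative is NP-hard, so MLRs are learned with positive coefficients only. We determine the cost of this restriction.

Our main result is that every MLR with $t$ terms and arbitrary real coefficients is dominated at every point, within a factor $t^{O(1)}$, by a positive MLR with $t^{O(1)}$ terms. The bounds do not depend on the number of variables, the sizes of their domains, or the amount of cancellation. Negative coefficients are therefore worth only $O(\log t)$ bits of log-likelihood on any example. This order is optimal, even if the positive model may have $2^{t^{0.49}}$ terms. Removing negative coefficients with no loss, in contrast, takes $(n/t)^{\Theta(t)}$ terms in the worst case on $n\ge 2t$ Boolean variables. The domination theorem yields polynomial-time approximate inference and coefficient learning without any sign constraint. We also prove a logarithmic bound, in relative entropy, for subtractive mixtures of arbitrary product distributions.

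**Keywords** Multi-linear polynomials · Subtractive mixtures · Mixtures of subcubes · Log-likelihood · Probabilistic inference

## 1 Introduction

Tractable probabilistic models are built from sums and products. Allowing subtraction keeps marginalization easy and can make a model exponentially smaller, but makes it hard to ensure that the model is a distribution. Roth and Samdani (2009) met this conflict when they proposed to learn MLRs directly from data. They proved that checking nonnegativity is NP-hard, confined their learner to positive coefficients, and left the resulting blow-up for later work.

The blow-up can be measured by the number of positive terms needed to reproduce a signed model exactly. A learned model, however, is judged by its log-likelihood. So the question that matters for learning is how much likelihood a positive model of comparable size must give up.

Discarding the negative terms, or refitting the coefficients, can lose everything. Over $n$ Boolean variables, the $(n+1)$-term polynomial

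$$1-\sum_{j=1}^n x_j\prod_{i<j}(1-x_i)$$

is the point mass at the origin. Every positive model on the same terms gives the origin probability at most $2^{-n}$. Cancellation can thus put all the mass in a place that none of the terms describes, and a positive model needs new terms to reach it.

In this paper we show that polynomially many new terms always suffice, and that they can be written down without looking at the coefficients. From any $t$ terms over categorical variables we construct one positive MLR $Q$, with at most $(2t)^{10}$ terms, such that every distribution $P$ on the original terms satisfies

$$\log Q(x)\ \ge\ \log P(x)-13\log(2t)\qquad\text{for all }x$$

(Theorem 1). Since the inequality is pointwise, it holds on every data set, whether or not the data come from an MLR.

The logarithmic loss cannot be avoided (Theorem 2). A positive model with $s$ terms can be forced to lose $\frac12\log t-\log\log(2s)-5$ bits on some example. A model of any fixed polynomial size can be forced to lose $\Omega(\log t)$ bits on average under $P$ itself. We also determine the exact blow-up, up to a constant factor in the exponent (Theorem 3).

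Sections 4 and 5 use $Q$ as a proposal distribution to remove the sign constraint from inference and learning. Section 6 shows that subtraction is worth $\Theta(\log t)$ bits on average for arbitrary factorized components as well.

### 1.1 Related work

That negation can save exponentially in arithmetic circuits goes back to Valiant (1980). Separations of this kind motivate subtractive mixtures and non-monotone probabilistic circuits (Loconte et al. 2024, 2025; Gonçalves and Zuidberg Dos Mártires 2026). In complexity theory, positive MLRs are called conical juntas, and their degree governs communication and linear programming lower bounds (Göös et al. 2016; Kothari et al. 2017). These results concern exact or very accurate representation, and do not limit how much likelihood subtraction can gain. We know of no earlier bound, polylogarithmic in $t$, on the loss of a polynomial-size positive MLR.

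Positive MLRs over Boolean variables are also the mixtures of subcubes of Chen and Moitra (2019). Their learning algorithm controls cancellation through condition numbers, and its dependence on $t$ is superexponential. Feng et al. (2026) study the total variation distance between such mixtures, with algorithms exponential in $t$. Section 4 approximates this distance in polynomial time.

Several of our tools have precedents. One special case of Lemma 1 is the usual proof of the discrete uncertainty principle (Donoho and Stark 1989). Treating near and far components separately is familiar from population recovery (Lovett and Zhang 2015; De et al. 2016). Sampling from a function that dominates a whole family is sensitivity sampling (Langberg and Schulman 2010). A dominating function of small mass exists for every low-dimensional space, and the content of Theorem 1 is that here it can be a short positive MLR.

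Our lower bounds use a squared linear form, as in de Wolf (2003), together with standard random restrictions and the parity systems of Grigoriev (2001) and Schoenebeck (2008). Section 6 combines the entropy argument behind correlation rounding (Montanari 2008; Raghavendra and Tan 2012) with the Poisson representation of Li and El Gamal (2018). The closest result to that section is due to Austin (2020), who decomposes measures of small dual total correlation into components close to products in transportation distance.

## 2 Preliminaries

The variables $X_1,\dots,X_n$ have finite domains of sizes $q_1,\dots,q_n\ge1$. The product of the domains is $\Omega$, and $U$ is the uniform distribution on it. For $f:\Omega\to\mathbb R$ we write

$$\|f\|=\sum_{x\in\Omega}|f(x)|,\qquad \operatorname{avg}|f|=\|f\|/|\Omega|.$$

A *literal* is a condition $X_j=s$. A *term* is a set of literals on distinct variables, and we identify it with the indicator function of their conjunction. For a set $L$ of literals, let $\pi(L)$ be the product, over its members, of the corresponding domain sizes. The uniform distribution on the points satisfying a term $T$ is then

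$$U_T(x)=\pi(T)\,T(x)/|\Omega|.$$

An *MLR on a set $R$ of terms* is a probability distribution in the real linear span of $R$. It is *positive* if its coefficients are nonnegative, that is, if it is a mixture of the distributions $U_T$ with $T\in R$.

When a point $x$ has been fixed, $L^+$ denotes the literals of $L$ that are true at $x$, and $L^-$ those that are false. Logarithms and entropies are in base 2, and $D(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$.

## 3 Representational issues: domination and blow-up

We first show that a sparse polynomial can be large only at points that nearly satisfy one of its long terms. We then cover all such points by a short list of new terms. The last two subsections give the lower bounds.

### 3.1 A pointwise inequality

**Lemma 1** *Fix $x\in\Omega$. Let $f$ be a linear combination of a list of terms, divided arbitrarily into two lists $\mathcal N$ and $\mathcal F$. Then*

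$$\Big(1-\sum_{T\in\mathcal F}\frac1{\pi(T^-)}\Big)\,|f(x)|\ \le\ \operatorname{avg}|f|\cdot\sum_{T\in\mathcal N}2^{|T^-|}\,\pi(T^+).\tag{1}$$

The terms of $\mathcal F$ do not appear on the right, however long they are and however large their coefficients.

*Proof* We use induction on $n$. Let $n=0$. If $\mathcal F$ is nonempty, the left side is at most zero. Otherwise either $f=0$ or the sum on the right is at least one.

Now let $n\ge1$. Name the values of $X_n$ by $0,\dots,q-1$ so that $x=(x',0)$. A term has *type* $s$ if it contains $X_n=s$, and type $*$ if it does not mention $X_n$. Delete the literal on $X_n$ from each term. For each type $\sigma$, let $a_\sigma$ be the sum of $2^{|T^-|}\pi(T^+)$ over the shortened terms of that type in $\mathcal N$. Let $b_\sigma$ be the sum of $1/\pi(T^-)$ over the shortened terms of that type in $\mathcal F$. The sums on the right and on the left of (1) are, respectively,

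$$A=a_*+q\,a_0+2\sum_{s\ne0}a_s,\qquad B=b_*+b_0+\frac1q\sum_{s\ne0}b_s .$$

Let $f_s$ be the restriction of $f$ to $X_n=s$, and put $m_s=\operatorname{avg}|f_s|$. The function $f_s$ involves only types $s$ and $*$. The induction hypothesis for $f_0$ gives

$$(1-b_*-b_0)\,|f(x)|\le m_0(a_*+a_0).\tag{2}$$

For $s\neq0$, the difference $f_0-f_s$ involves only types $0$ and $s$, because the terms of type $*$ cancel. With $\gamma_s=1-b_*-b_0-b_s$, the induction hypothesis implies

$$\gamma_s|f_s(x')|\le m_s(a_*+a_s),\qquad \gamma_s|f_0(x')-f_s(x')|\le(m_0+m_s)(a_0+a_s).$$

Hence

$$\gamma_s|f(x)|\le m_s(a_*+a_0+2a_s)+m_0(a_0+a_s),\tag{3}$$

by the triangle inequality if $\gamma_s>0$, and trivially otherwise.

Add (2) and the inequalities (3) for all $s\ne0$. The left sides sum to $q(1-B)|f(x)|$. On the right, $m_0$ has coefficient $a_*+qa_0+\sum_{s\ne0}a_s\le A$, and every other $m_s$ has coefficient $a_*+a_0+2a_s\le A$. Since $\sum_sm_s=q\operatorname{avg}|f|$, division by $q$ gives (1). □

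Suppose that $f$ has at most $t$ terms, and put $z=\lceil\log t\rceil$. Let $\mathcal F$ consist of the terms with more than $z$ false literals. The variable of a false literal has at least two values, so the sum over $\mathcal F$ is at most $t2^{-z-1}\le\frac12$. Therefore, whenever $f(x)\ne0$, some term $T$ of $f$ satisfies

$$|T^-|\le z\qquad\text{and}\qquad |f(x)|\le 2t\,2^z\,\pi(T^+)\operatorname{avg}|f|.\tag{4}$$

### 3.2 Domination

By (4), the distribution $U_{T^+}$ dominates $f$ at $x$. But the false literals of $T$ can be placed in about $n^z$ ways, so we cannot list all the terms $T^+$. Instead we find a second term that shares none of these false literals. The literals common to the two terms are then all true. Of the true literals that are not common, we will need only half, and the next lemma selects such a half from few alternatives.

**Lemma 2** *Let $L$ be a finite set with nonnegative weights, and let $k\ge1$ be an integer. There is a partition of $L$ into at most $6k$ parts with the following property. For every $Z\subseteq L$ with $|Z|\le k$, the parts disjoint from $Z$ carry at least half the weight of $L\setminus Z$.*

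*Proof* Sort $L$ by nonincreasing weight and make the first $3k$ elements singletons. If nothing is left, we are done. Otherwise deal the remaining elements cyclically into $3k$ further parts. Let $W$ be their total weight, and let $h$ be the weight of the last singleton.

In a cyclic part, the first element weighs at most $h$. Each later element weighs at most the average of the $3k$ elements just before it in the sorted order. These windows are disjoint and contain no singleton, so the part weighs at most $h+W/(3k)$. Discarding the parts that meet $Z$ therefore removes weight at most $kh+W/3$ from $L\setminus Z$.

On the other hand, capping all weights at $h$ shows that $L\setminus Z$ weighs at least $3kh+W-kh=2kh+W$. This is at least twice the weight removed. □

**Theorem 1** *Let $R$ be a set of $t\ge2$ terms. In polynomial time one can construct a set $R^*$ of at most $(2t)^{10}$ terms such that the positive MLR*

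$$Q_R=\frac1{|R^*|}\sum_{T\in R^*}U_T$$

*satisfies*

$$|f(x)|\le(2t)^{13}\,\|f\|\;Q_R(x)\qquad\text{for all }f\in\operatorname{span}R\text{ and all }x\in\Omega.$$

*In particular, every MLR $P$ on $R$ has $\log(P(x)/Q_R(x))\le13\log(2t)$ throughout its support, and $D(P\|Q_R)\le13\log(2t)$.*

*Proof* Let $z=\lceil\log t\rceil$, so that $2^z\le2t$. Give each literal on $X_j$ the weight $\log q_j$. For every pair $T,T'\in R$, equal or not, apply Lemma 2 with $k=2z$ to the symmetric difference $T\triangle T'$. For every way of discarding at most $2z$ parts, form the union of $T\cap T'$ and the remaining parts. If this union is a term, put it in $R^*$. The binary entropy of $1/6$ is less than $2/3$, so

$$|R^*|\le t^2\sum_{i\le2z}\binom{12z}{i}\le t^2\,2^{8z}\le(2t)^{10}.$$

Fix $f$ and $x$ with $f(x)\ne0$, and choose $T\in R$ satisfying (4). For each literal $X_j=s$ in $T^-$, delete the value $s$ from the domain of $X_j$. The resulting product set $\Omega'$ contains $x$, and $|\Omega'|\ge2^{-z}|\Omega|$. So the average of $|f|$ over $\Omega'$ is at most $2^z\operatorname{avg}|f|$.

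The terms that contain a literal of $T^-$ vanish on $\Omega'$. Apply (4) on $\Omega'$ to the other terms, and note that shrinking domains can only decrease $\pi$. We obtain $T'\in R$ with

$$T'\cap T^-=\emptyset,\qquad|T'^-|\le z,\qquad|f(x)|\le2t\,4^z\,\pi(T'^+)\operatorname{avg}|f|.\tag{5}$$

Every literal of $T\cap T'$ is true at $x$. With $L=T\triangle T'$ we thus have

$$|L^-|\le2z,\qquad \pi(T^+)\,\pi(T'^+)=\pi(T\cap T')^2\,\pi(L^+).$$

Let $S$ be the union of $T\cap T'$ and the parts of $L$ that avoid $L^-$. All literals of $S$ are true at $x$, so $S$ is a term and belongs to $R^*$. By Lemma 2,

$$\pi(S)\ge\pi(T\cap T')\sqrt{\pi(L^+)}=\sqrt{\pi(T^+)\,\pi(T'^+)}.$$

The geometric mean of the bounds in (4) and (5) now gives

$$|f(x)|\le2t\,2^{3z/2}\,\pi(S)\operatorname{avg}|f|\le(2t)^{5/2}\,\|f\|\,U_S(x).$$

Finally, $U_S\le|R^*|\,Q_R$. □

### 3.3 Tightness

All the lower bounds of this section hold already for Boolean variables.

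**Theorem 2** *In each of the following statements, there is an MLR $P$ with at most $t$ terms for which the conclusion holds for all positive MLRs $Q$.*

(a) *Given $s\ge2$: if $Q$ has at most $s$ terms, then $\max_xP(x)/Q(x)\ge\sqrt t/(32\log(2s))$.*

(b) *Given $C\ge2$: if $Q$ has at most $t^C$ terms, then $D(P\|Q)\ge c\log t/\log C-6$, where $c>0$ is an absolute constant.*

(c) *For large $t$: if $Q$ is within total variation distance $1/10$ of $P$, then $Q$ has $2^{\Omega(\sqrt t)}$ terms.*

*Proof* Let $\ell\ge4$ be a power of two and $\lambda\ge1$ an integer. Take $m=\lambda\ell$ disjoint blocks of $\log\ell$ variables, and let $N(x)$ count the blocks that are all ones. Define

$$P_{\ell,\lambda}(x)\ \propto\ (N(x)-\lambda-1)^2 .$$

This MLR has at most $1+m+\binom m2\le m^2$ terms. Under $U$, the count $N$ has mean $\lambda$ and variance at most $\lambda$, so the square has mean between $1$ and $\lambda+1$. Put $A=\{N=0\}$ and $\alpha=U(A)=(1-1/\ell)^m$. A term $T$ touches at most $|T|$ blocks, and $(1-1/\ell)^\ell\ge1/4$. Therefore

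$$P_{\ell,\lambda}\ge(\lambda+1)\,U\ \text{ on }A,\qquad U_T(A)\le\alpha\,4^{|T|/\ell}.\tag{6}$$

When $\lambda=1$ we also have $\alpha\ge1/4$, and $P_{\ell,1}\le\ell^2U$ everywhere.

(a) Let $\ell$ be the least power of two with $\ell\ge2\log(2s)$, and let $\lambda=\lfloor\sqrt t/\ell\rfloor$. If $\lambda=0$, the claimed bound is below one and there is nothing to prove. Otherwise take $P=P_{\ell,\lambda}$.

By (6), a term $T$ covers a part of $A$ of uniform measure $2^{-|T|}U_T(A)\le\alpha2^{-|T|/2}$. So the terms of $Q$ with more than $\ell$ literals together cover at most half of $A$. The uncovered part $A'$ has $P(A')\ge(\lambda+1)\alpha/2$ and $Q(A')\le4\alpha$. Some point therefore has ratio at least $(\lambda+1)/8\ge\sqrt t/(8\ell)$, and $\ell\le4\log(2s)$.

(b) Let $\ell\ge4$ be the least power of two with $\ell\ge480\,C\log\ell$. Then $\log\ell=O(\log C)$. Put $r=\lfloor\log t/(2\log\ell)\rfloor$. It suffices to prove $D(P\|Q)\ge r/40-5$, so we may assume $r\ge200$.

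Let $P$ be the product of $r$ independent copies of $P_{\ell,1}$. It has at most $\ell^{2r}\le t$ terms. Let $M$ count the copies that fall in $A$, and put $B=\{M\ge7\alpha r/4\}$. Under $P$, each copy falls in $A$ with probability at least $2\alpha$, so $P(B)\ge3/4$ by Hoeffding's inequality. The copies are also independent under $U_T$, where (6) gives $\mathbb E\,2^M\le e^{\alpha r}4^{|T|/\ell}$. By Markov's inequality,

$$U_T(B)\le2^{-0.075\,r+2|T|/\ell}.$$

Call a term *long* if it has more than $6rC\log\ell$ literals. Since $P\le\ell^{2r}U$ and $t^C\le\ell^{4rC}$, the long terms of $Q$ cover a set of $P$-mass at most $\ell^{2r-2rC}\le1/4$. Removing this set from $B$ leaves a set $B'$ with $P(B')\ge1/2$ and $Q(B')\le2^{-r/20}$. By data processing,

$$D(P\|Q)\ge P(B')\log\frac1{Q(B')}-1\ge\frac r{40}-1 .$$

(c) Take $P=P_{\ell,1}$, where $\ell$ is the largest power of two not exceeding $\sqrt t$. Suppose that $Q$ has at most $2^{\ell/8}/(20\ell^2)$ terms. Those with more than $\ell/8$ literals then cover $P$-mass at most $1/20$. On the uncovered part $A'$ of $A$,

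$$P(A')-Q(A')\ge2\alpha-\tfrac1{20}-4^{1/8}\alpha>\tfrac1{10}.\qquad\square$$

Theorems 1 and 2 determine the price of positivity. The worst-case pointwise loss is $\Theta(\log t)$ for every size between $(2t)^{10}$ and $2^{t^{0.49}}$. The worst-case loss in relative entropy is $\Theta(\log t)$ at size $t^C$ for every fixed $C>10$.

### 3.4 Exact representations

We use the following result of Grigoriev (2001) and Schoenebeck (2008). There are constants $a\ge1$ and $\gamma>0$ such that, for every large $m$, some unsatisfiable system of at most $am$ three-variable parity equations in $y_1,\dots,y_m$ is locally satisfiable. This means that each set of at most $\gamma m$ variables carries a distribution on its assignments, these distributions have consistent marginals, and each satisfies all the equations within its set.

**Theorem 3** *For all large $t$ and all $n\ge2t$, the worst-case number of terms needed to write a $t$-term MLR on $n$ Boolean variables as a positive MLR is $(n/t)^{\Theta(t)}$.*

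*Proof* For the upper bound, build a decision tree that always queries a variable of an undetermined term. One of the two answers falsifies that term. The number of leaves thus obeys $\Lambda(n,t)\le\Lambda(n-1,t)+\Lambda(n-1,t-1)$, and is at most $\sum_{i\le t}\binom ni\le(en/t)^t$. The distribution is a nonnegative constant on each leaf.

For the lower bound, let $F(y)$ be the number of violated equations minus $\frac12$, so that $0<F\le am$. Define a linear functional $\tilde E$ through the Fourier characters. A character of degree at most $\gamma m$ is sent to its local expectation, and every other character to zero. Then $\tilde EF=-\frac12$, and $\tilde ET\ge0$ for every term with at most $\gamma m$ literals. Also $|\tilde ET|\le1$ for every term, since the Fourier coefficients of a term have absolute sum one. Consequently:

$(*)$ In any positive representation of $F$, the terms with more than $\gamma m$ literals have total coefficient at least $\frac12$.

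Fix an integer $g$ with $g^\gamma\ge8$, and then $\beta\in(0,1)$ with $(eg/\beta)^\beta\le2$. Substitute $y_i=u_{i1}\oplus\dots\oplus u_{ig}$, and let each $u_{ik}$ be the product of its own block of $b$ variables. The resulting positive function $f$ has at most $a8^gm+1$ terms. We take $m=\lfloor(t-1)/(a8^g)\rfloor$ and $b=\lfloor n/(gm)\rfloor\ge n/t$. Leftover variables play no role and can be fixed arbitrarily. Suppose that $f$ has a positive representation with fewer than $b^{\beta m}$ terms.

In each block, keep one random variable and set the others to one. A term with negated variables in $k$ blocks survives with probability at most $b^{-k}$. Some choice therefore leaves a positive representation in the variables $u_{ik}$ in which every term has fewer than $\beta m$ negations. Each such term is satisfied by a point with fewer than $\beta m$ zeros. There are at most $(eg/\beta)^{\beta m}\le2^m$ such points, so the coefficients sum to at most $am2^m$.

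Next, in each group $u_{i1},\dots,u_{ig}$, keep one random variable and fix the others uniformly at random. The kept variable is $y_i$ or its negation, so we obtain a positive representation of $F$. A term with $k\ge1$ literals in a group survives there and retains a literal with probability $(k/g)2^{1-k}\le1/g$. It thus survives with more than $\gamma m$ literals with probability at most $2^mg^{-\gamma m}\le4^{-m}$. The expected total coefficient of such terms is at most $am2^{-m}<\frac12$, contradicting $(*)$.

So the distribution $f/\|f\|$ needs at least $b^{\beta m}=(n/t)^{\Omega(t)}$ positive terms. □

## 4 Inference

Theorem 1 also makes it possible to keep the negative coefficients without ever checking validity. Every nonzero $f\in\operatorname{span}R$ defines a distribution $|f|/\|f\|$, which equals $f$ when $f$ is a valid MLR. The absolute value prevents term-by-term summation, but inference with small relative error remains efficient, even for very unlikely evidence.

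**Theorem 4** *Let $f\neq0$ have $t\ge2$ terms and arbitrary coefficients. With probability $1-\delta$, any given marginal or conditional probability of $|f|/\|f\|$ can be computed within a factor $1\pm\varepsilon$ using $n\,t^{O(1)}\varepsilon^{-2}\log(2/\delta)$ arithmetic operations. The same holds for the total variation distance between two MLRs with $t$ terms each.*

*Proof* Let $h$ lie in the span of a set $R$ of $t$ terms, and draw $Z$ from $Q_R$. By Theorem 1, the ratio $|h(Z)|/Q_R(Z)$ has mean $\|h\|$ and lies in $[0,(2t)^{13}\|h\|]$. By the Chernoff bound, an average of $O((2t)^{13}\varepsilon^{-2}\log(2/\delta))$ copies estimates $\|h\|$ within a factor $1\pm\varepsilon$. With the variables listed in order of domain size, constructing, sampling and evaluating $Q_R$ each take $n\,t^{O(1)}$ operations.

The probability of a term $T$ is $\|fT\|/\|f\|$, and $fT$ again has at most $t$ terms. Conditional probabilities are ratios of such norms. The total variation distance is $\frac12\|P-P'\|$, and $P-P'$ has at most $2t$ terms. □

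## 5 Learning

Suppose that a set $R$ of terms has been chosen and that examples $Y^1,\dots,Y^m$ are given. The convex program of Roth and Samdani finds the most likely positive coefficients. When it is run on $R^*$, the model $Q_R$ is feasible. Its optimum is therefore within $13\log(2t)$ bits per example of the best signed MLR on $R$, and it supports exact inference. If the approximate inference of Theorem 4 is acceptable, even this loss disappears.

**Theorem 5** *By solving one random convex program of size polynomial in $t$, $m$, $1/\varepsilon$ and $\log(1/\delta)$, one obtains $f\in\operatorname{span}R$ with the following property. With probability $1-\delta$, every MLR $P$ on $R$ that is positive on the examples satisfies*

$$\frac1m\sum_{l=1}^m\log\frac{|f(Y^l)|}{\|f\|}\ \ge\ \frac1m\sum_{l=1}^m\log P(Y^l)-\varepsilon .$$

*Proof* Assume $\varepsilon\le1$ and put $\eta=\varepsilon/10$. Draw $Z_1,\dots,Z_M$ from $Q_R$, and define the seminorm

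$$\nu(h)=\frac1M\sum_{k=1}^M\frac{|h(Z_k)|}{Q_R(Z_k)}.$$

The unit sphere of $\|\cdot\|$ in $\operatorname{span}R$ has an $\eta$-net of size at most $(3/\eta)^t$. By the bound in the previous proof, a polynomial $M$ ensures that $|\nu-1|\le\eta$ on the whole net with probability $1-\delta$. In that event the maximum $\rho$ of $\nu$ on the sphere satisfies $\rho\le1+\eta+\eta\rho$, and the minimum is at least $1-\eta-\eta\rho$. So $|\nu-1|\le3\eta$ on the whole sphere.

Now maximize the concave function $\sum_l\log f(Y^l)$ over $f\in\operatorname{span}R$, subject to $\nu(f)\le1$. The function $P/(1+3\eta)$ is feasible, and the maximizer has $\|f\|\le1/(1-3\eta)$. The loss per example is at most $\log\frac{1+3\eta}{1-3\eta}\le\varepsilon$. □

## 6 Arbitrary product components

We finally replace terms by arbitrary product functions $\prod_j\phi_j(x_j)$, real or complex. This covers subtractive and squared mixtures of factorized distributions. Their positive counterparts are naive Bayes models, that is, mixtures of product distributions. In this generality we bound the loss on average.

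**Theorem 6** *Let every domain have size at most $q\ge2$, and let the distribution $P$ be a linear combination of $t$ product functions. There is a mixture $Q$ of at most $(\lceil tn\log q\rceil+1)^2$ product distributions with*

$$D(P\|Q)\le3\log t+9 .$$

*Conversely, let $t=2^r$ and $n=rm$ with $m\ge25$. There is such a $P$ on $\{0,1\}^n$ for which every mixture $Q$ of at most $2^{n/100}$ product distributions has $D(P\|Q)\ge\frac15\log t-2$.*

*Proof* Let $X$ have law $P$. For a partition of the variables into $A$ and $B$, put $L(y,x)=P(y,x)/(P(y)P(x))$, where $y$ and $x$ range over the possible values of $X_A$ and $X_B$. The matrix $P(y,x)/\sqrt{P(y)P(x)}$ has rank at most $t$, and has operator norm at most one by Cauchy–Schwarz. Its squared Frobenius norm is $\mathbb EL(X_A,X_B)$. With Jensen's inequality we get

$$\mathbb EL(X_A,X_B)\le t,\qquad I(X_A;X_B)\le\log t.\tag{7}$$

*Choosing the partition.* Add a one-valued variable if necessary, so that there are $2k$ variables. Order them at random, and let $A$ be the first half. Let $h_i$ be the expected entropy of the $i$th variable given its predecessors. By symmetry, and since conditioning reduces entropy, $h_i$ is nonincreasing. Thus

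$$\mathbb E\sum_{j\in B}H(X_j\mid X_A)=k\,h_{k+1}\le\sum_{i\le k}h_i=\mathbb E\,H(X_A).$$

The same holds with $A$ and $B$ exchanged. By (7), some partition therefore satisfies

$$\sum_{j\in B}H(X_j\mid X_A)+\sum_{j\in A}H(X_j\mid X_B)\le H(X_A)+H(X_B)\le H(X)+\log t.\tag{8}$$

*A mixture on one half.* Let $\mu_y$ be the product over $j\in B$ of the laws of $X_j$ given $X_A=y$. Draw $y_1,y_2,\dots$ independently from the law of $X_A$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. For each $x$, let $i(x)$ minimize $\tau_i/L(y_i,x)$.

The pairs $(y_i,\tau_i/L(y_i,x))$ with finite second coordinate form a Poisson process whose intensity is $P(y\mid x)$ times Lebesgue measure. Hence $y_{i(x)}$ has law $P(\cdot\mid x)$, and the minimum ratio is an independent exponential variable of mean one. Given the minimizing point, the other points $(y_i,\tau_i)$ form a Poisson process on a subregion of the original space. So the expected number of earlier arrivals is at most $\tau_{i(x)}$. Writing $J=i(X_B)$, we obtain $\mathbb E(J-1)\le\mathbb EL\le t$.

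Put $w_i=t^{i-1}/(t+1)^i$ and $s=\lceil tn\log q\rceil$. Let $Q_B$ be the normalization of $\frac12U+\frac12\sum_{i\le s}w_i\mu_{y_i}$, whose mass is at most one. Then

$$-\log Q_B(X_B)\le1-\log w_J-\log\mu_{y_J}(X_B)+\mathbf 1[J>s]\,n\log q .$$

Here $\mathbb E[-\log w_J]\le\log(t+1)+\log e$, and $\Pr[J>s]\le t/s$. Also $(y_J,X_B)$ has law $P$. For some outcome of the $y_i$ we therefore have

$$\mathbb E[-\log Q_B(X_B)]\le\sum_{j\in B}H(X_j\mid X_A)+\log t+4.5 .$$

Construct $Q_A$ in the same way and take $Q=Q_A\otimes Q_B$. The upper bound follows from (8).

*The converse.* Split the variables into $r$ blocks of size $m$. Let $P$ be uniform on the strings that have even parity in every block. It equals $2^{-n}\prod_b(1+\chi_b)$, where $\chi_b$ is the parity character of block $b$, so it is a sum of $2^r$ product functions.

For a product distribution $\mu$, call a block *sharp* if all its variables have means outside $[\frac14,\frac34]$. A block that is not sharp has even parity with probability at most $3/4$. On a sharp block, the affinity $\sum\sqrt{P\mu}$ of the two marginals is at most $\sqrt2\,(0.97)^m$.

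A component of $Q$ with fewer than $r/2$ sharp blocks thus gives the support of $P$ mass at most $(3/4)^{r/2}$. Any other component has affinity at most $(\sqrt2\,(0.97)^m)^{r/2}\le2^{-n/100}$ with $P$. Subadditivity of the square root and Cauchy–Schwarz give

$$\sum_x\sqrt{P(x)Q(x)}\le(3/4)^{r/4}+2^{n/200}\,2^{-n/100}\le2\cdot2^{-r/10}.$$

The claim follows from $D(P\|Q)\ge-2\log\sum_x\sqrt{P(x)Q(x)}$. □

## 7 Conclusion

Negative coefficients can make a multi-linear representation exponentially shorter, yet they improve its log-likelihood by only $\Theta(\log t)$ bits over a positive representation of polynomial size. That positive representation depends on the terms alone. It also serves as a proposal distribution, with which signed models can be fitted and queried without deciding validity.

We have not optimized the exponents in Theorem 1, and we have not addressed how to select terms from data. Two structural questions remain open. The first is the size needed for a small constant error in total variation, where our lower bound is $2^{\Omega(\sqrt t)}$ and our only upper bound is that of Theorem 3. The second is whether Theorem 6 has a pointwise version.

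## References

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, *56*(3).

Chen, S., & Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC 2019*.

De, A., Saks, M., & Tang, S. (2016). Noisy population recovery in polynomial time. In *FOCS 2016*.

de Wolf, R. (2003). Nondeterministic quantum query and communication complexities. *SIAM Journal on Computing*, *32*(3).

Donoho, D. L., & Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, *49*(3).

Feng, W., Fu, Y., Yang, M., & Zhang, A. (2026). On computing total variation distance between mixtures of product distributions. arXiv:2605.03839.

Gonçalves, J. R. L., & Zuidberg Dos Mártires, P. (2026). Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, *45*(5).

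Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, *259*.

Kothari, P. K., Meka, R., & Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC 2017*.

Langberg, M., & Schulman, L. J. (2010). Universal ε-approximators for integrals. In *SODA 2010*.

Li, C. T., & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, *64*(11).

Loconte, L., Sladek, A. M., Mengel, S., Trapp, M., Solin, A., Gillis, N., & Vergari, A. (2024). Subtractive mixture models via squaring: representation and learning. In *ICLR 2024*.

Loconte, L., Mengel, S., & Vergari, A. (2025). Sum of squares circuits. In *AAAI 2025*.

Lovett, S., & Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC 2015*.

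Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, *19*(4).

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA 2012*.

Roth, D., & Samdani, R. (2009). Learning multi-linear representations of distributions for efficient inference. *Machine Learning*, *76*, 195–209.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS 2008*.

Valiant, L. G. (1980). Negation can be exponentially powerful. *Theoretical Computer Science*, *12*(3).
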